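\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\x}{\bm{x}}
\newcommand{\m}{\bm{m}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Limits of Labelwise Trees and Forests in Label Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Label Ranking (LR) asks for a map from features to rankings of $k$ labels. A common method regresses the position of each label with a decision tree or a random forest, and sorts the predictions. Fotakis, Kalavasis and Psaroudaki (ICML 2022) state polynomial sample bounds for this method when the rankings come from $r$-sparse scores. We show that these bounds fail already for $r=1$, uniform features and no noise, and that no splitting rule restores them. We then determine what the method can achieve. For normalized Kendall tau error $\eps$ and $r\ge 8\log(1/\eps)$, its distribution-free sample complexity lies between $2^{\Omega(r/\eps)}$ and $2^{O((r/\eps)\log(1/\eps))}$. For Level Splits forests on uniform features and any fixed $r$, the optimal error with $n$ samples is $\Theta(1/\log n)$, even if the splits are chosen with full knowledge of the target. The upper bounds use one tree per label and do not depend on $k$.
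\end{abstract}

\section{Introduction}

In Label Ranking (LR), a learner observes feature vectors together with rankings of $k$ labels, and must predict the ranking of a new feature vector. There are two standard reductions to simpler tasks. \emph{Pairwise decomposition} trains a classifier for each pair of labels \citep{HFCB}. \emph{Labelwise decomposition} predicts the position of each label \citep{CHH13}. The latter needs only $k$ models, and each can be an off-the-shelf regression tree or random forest.

\citet{FKP}, henceforth FKP, proposed a model in which to analyze labelwise trees and forests. We use its noiseless version with Boolean features.

\begin{definition}[Sparse LR]
An \emph{$r$-sparse instance} consists of a distribution $\calD_x$ on $\{-1,1\}^d$ and real score functions $\m=(m_1,\dots,m_k)$ without ties. Each $m_j$ depends only on the features in a set $S_j$ of size at most $r$, called its \emph{support}. The target ranking $h(\x)$ gives label $j$ the position $h(\x;j)=|\{i:m_i(\x)\le m_j(\x)\}|$. The examples are pairs $(\x^{(i)},h(\x^{(i)}))$, $i\in[n]$, with independent $\x^{(i)}\sim\calD_x$. The error of a hypothesis is
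\[
\err(\wh h)=k^{-2}\E_{\x\sim\calD_x}\big[d_{KT}(h(\x),\wh h(\x))\big],
\]
where the Kendall tau distance $d_{KT}$ counts the inverted pairs.
\end{definition}

The main claim of FKP is that, for fixed $r$ and under a submodularity condition on the scores, greedy labelwise trees learn from $\mathrm{poly}(k,1/\eps)\cdot\log d$ examples. They state similar bounds for forests. It is natural to ask how much better one can do with other splitting rules or ensembles. The following class allows all of them.

\begin{definition}[Labelwise Forest Learner]\label{def:learner}
Let $T_j=(\x^{(i)},h(\x^{(i)};j))_{i\in[n]}$. A \emph{labelwise forest learner} computes, for each label $j$, a function $f_j$ from $j$, $T_j$, the supports $S_1,\dots,S_k$ and a shared random seed. The function $f_j$ must be a convex combination of decision trees. Each tree has at most $n$ leaves, and its leaf values lie between the smallest and the largest response in $T_j$. The hypothesis $\wh h(\x)$ sorts $f_1(\x),\dots,f_k(\x)$, breaking ties arbitrarily.
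\end{definition}

There is no limit on computation or on the number of trees. The class contains greedy and optimal trees, pruned or fully grown, honest or not, with or without bagging. In particular it contains the tree and forest algorithms of FKP, which do not use the supports.

\subsection{Problem Formulation and Contribution}

\begin{problem}\label{prob}
Determine the least $n=N(r,\eps)$ for which some labelwise forest learner has $\E[\err(\wh h)]\le\eps$ on every $r$-sparse instance, for all $k$ and $d$.
\end{problem}

\paragraph{Contribution 1.} Every labelwise forest learner has error at least $1/\mathrm{polylog}(n)$ on some $1$-sparse instance with uniform features and $\mathrm{polylog}(n)$ labels (Theorem~\ref{thm:one}). These instances satisfy the conditions of FKP. Hence their ranking guarantees for trees and forests are incorrect, and no learner in the class has a polynomial guarantee.

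\paragraph{Contribution 2.} For $r\ge8\log(1/\eps)$, we resolve Problem~\ref{prob} up to a factor $\log(1/\eps)$ in the exponent (Theorems~\ref{thm:upper} and~\ref{thm:free}). The upper bound holds for every $r$ and needs no submodularity.

\paragraph{Contribution 3.} The barrier persists when the splits are chosen jointly for all labels, with knowledge of the target (Theorem~\ref{thm:oracle}). For Level Splits trees, which the main algorithm of FKP uses, the optimal rate on uniform features is $\Theta(1/\log n)$ for every fixed $r$.

\subsection{Related Work}

Tree-based methods for LR include those of \citet{CHH09} and \citet{ZQ}. Regression on positions remains in use. \citet{TAB} extend it to multi-output models and rankings with ties, and \citet{Ore} combines it with tabular foundation models. Both studies are experimental.

\paragraph{Comparison to Previous Work.} We know of no earlier sample complexity lower bound for labelwise trees or forests in LR. The upper bounds of FKP apply the regression theorems of \citet{SZ} to the position $h(\cdot;j)$, with the sparsity parameter of the score $m_j$. However, a position can depend on $kr$ features. This gap does not itself refute their conclusion, since inaccurate predictions can still be in the right order. Our results do not concern their theorems on observed scores or on incomplete rankings.

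\paragraph{Lower Bounds for Trees.} The closest work is that of \citet{TAY}, who show that single honest trees have large squared error on additive models with many components. \citet{TKB} prove squared error lower bounds for greedy trees and forests on targets such as parities. The positions in our first construction are additive, so we exploit the weakness identified by \citet{TAY}. Their bounds do not carry over to rankings, because sorting ignores any increasing distortion common to all predictions, even one that depends on $\x$.

\paragraph{Tools.} We use the bound of \citet{OS} on the correlation of a tree with a linear form, and the coset encoding of \citet{OW}. Conditioning on random coordinates is the idea behind the pinning lemma \citep{Mon,RT} and its variance form \citep{BRS}. We combine it with the dyadic argument of Rademacher and Menshov.

\subsection{Notation}

We write $\log$ for the base-$2$ logarithm and set $\lambda=\log n$. The letters $c,C$ denote positive absolute constants. Trees query one feature at a node and never repeat a feature on a path. In a \emph{Level Splits} tree, all nodes of a level query the same feature, so the leaves are the values of a subvector $\x_A$. FKP use the Spearman distance $d_2(\pi,\sigma)=\sum_j(\pi(j)-\sigma(j))^2\le k^3$. Since $d_{KT}(\pi,\sigma)\le\sum_j|\pi(j)-\sigma(j)|$ \citep{DG}, the Cauchy--Schwarz inequality gives
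\begin{equation}\label{eq:spearman}
\E_{\x}\big[d_2(h(\x),\wh h(\x))\big]\ge k^3\,\err(\wh h)^2 .
\end{equation}
Statements of FKP are numbered as in their arXiv version.

\section{Our Results}

\subsection{Uniform Features and One Feature per Score}

\begin{theorem}[No Polynomial Guarantee]\label{thm:one}
Let $n$ be large, $k\ge C\log^4n$ and $d\ge C\log^2n$. For every labelwise forest learner, there is an instance with uniform features, in which each score is an affine function of one feature, such that
\[
\E[\err(\wh h)]\ge c\,(\log n)^{-7/2}.
\]
\end{theorem}

\begin{corollary}\label{cor}
The Spearman guarantees in Theorems 1, 4, 5 and 6 of FKP do not hold for the algorithms they name. With sparsity $1$, submodularity constant $1$ and $\mathrm{poly}(k)$ examples, every labelwise forest learner has expected Spearman error $\Omega(k^3/\log^7k)$ on some instance.
\end{corollary}

The formal statements of FKP promise Spearman error $\eps k^2$. Thus the true error is within a polylogarithmic factor of the largest possible one. The instances themselves are easy: Remark~\ref{rem:occam} below learns them from $O(\log(d)/\eps)$ examples.

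\subsection{Arbitrary Feature Distributions}

In Algorithm~\ref{alg}, every tree splits on the support of its own label and on a set $U$ common to all labels. The purpose of $U$ is to make the trees err in the same way, so that sorting cancels most of the error.

\begin{algorithm}[ht]
\caption{Labelwise Trees with Common Splits}\label{alg}
\begin{algorithmic}[1]
\STATE Let $t$ be the largest power of two with $t\le(\log n)/(4r)$.
\STATE Draw $\tau$ uniformly from $\{t-1,\dots,2t-2\}$ and independent uniform labels $J_1,\dots,J_\tau$.
\STATE Set $U=S_{J_1}\cup\dots\cup S_{J_\tau}$. (\emph{Product variant:} $U$ is the set of features in at least $k/t$ supports.)
\STATE For each $j$, let $f_j$ be the Level Splits tree on $U\cup S_j$ that predicts the mean response of $T_j$ in each leaf. Empty leaves predict the overall mean.
\STATE On input $\x$, sort $f_1(\x),\dots,f_k(\x)$.
\end{algorithmic}
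\end{algorithm}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $1\le r\le(\log n)/8$. Algorithm~\ref{alg} is a labelwise forest learner whose trees have depth at most $(\log n)/2$. On every $r$-sparse instance,
\[
\E[\err(\wh h)]\le C\,\frac{r}{\log n}\,\log\frac{\log n}{r}.
\]
If $\calD_x$ is a product distribution, the product variant has $\E[\err(\wh h)]\le Cr^2/\log n$.
\end{theorem}

\begin{theorem}[Sample Complexity of Labelwise Forests]\label{thm:free}
Let $\eps$ be sufficiently small and $r\ge8\log(1/\eps)$. For every $k\ge1/\eps$ there are two $r$-sparse instances such that every labelwise forest learner with $n\le2^{cr/\eps}$ has $\E[\err(\wh h)]>\eps$ on one of them. Consequently,
\[
2^{cr/\eps}\le N(r,\eps)\le2^{C(r/\eps)\log(1/\eps)} .
\]
\end{theorem}

\begin{remark}[Other Learners and Unknown Supports]\label{rem:occam}
Each comparison of two scores is one of at most $d^{2r}2^{4^r}$ Boolean functions. Take any $r$-sparse $\m'$ that reproduces the training rankings. By the standard Occam bound \citep{BEHW}, it has expected error at most $\beta=O((4^r+r\log d)/n)$ on each pair. So the exponential dependence on $1/\eps$ is due to the method. Moreover, if the supports are unknown, Algorithm~\ref{alg} can be run on $n$ fresh examples with the supports of $\m'$. This adds at most $5\beta$ to its error (Appendix~\ref{app:upper}).
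\end{remark}

\subsection{Splits Chosen with Knowledge of the Target}

Multi-output trees choose their splits from the whole ranking, so Definition~\ref{def:learner} does not cover them. We now allow arbitrary splits and restrict the leaves instead. A \emph{leaf-mean forest} for label $j$ is a convex combination of trees of depth at most $\log n-3\log\log n$, each predicting the mean response of $T_j$ in its leaves. On uniform features, the depth bound says that each leaf expects at least $\log^3n$ examples.

\begin{theorem}[Arbitrary Splits]\label{thm:oracle}
Let $n$ be large, $1\le r\le\log n$, $t=\lceil16(\log n)/r\rceil$ and $k\ge6t(t+1)$. There is an $r$-sparse instance with uniform features on which, with probability at least $1-1/n$, all choices of leaf-mean forests $f_1,\dots,f_k$ simultaneously satisfy:
\begin{enumerate}
\item[(i)] $\err(\wh h)\ge c\,t^{-3/2}(\log t)^{-1/2}$;
\item[(ii)] $\err(\wh h)\ge c\,r/\log n$, if all trees are Level Splits trees.
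\end{enumerate}
\end{theorem}

Part (ii) matches Theorem~\ref{thm:upper} up to a constant for each fixed $r$, and up to $O(\log\log n)$ uniformly in $r$. Two gaps remain. We do not know whether the factor $\log(1/\eps)$ in Theorem~\ref{thm:free} is needed. For constant $r$ and general trees, we show that the optimal error lies between two negative powers of $\log n$, but we do not determine the power.

\section{Technical Overview}

\textbf{Proof Sketch of Theorems~\ref{thm:one} and~\ref{thm:oracle}.} We build an instance from signs $z_1,\dots,z_t$. An \emph{anchor} label has a constant score, but its position depends on $z_1+\dots+z_t$. A \emph{probe} label of group $g$ has a score that depends on $z_g$, but its position depends on every sign \emph{except} $z_g$. This happens because, whenever the probe overtakes some labels, equally many others overtake it. So the forest of the probe is uncorrelated with $z_g$. To order the pair correctly, the forest of a nearby anchor must respond to $z_g$. Each anchor is near probes of all $t$ groups, and its trees are too small to respond to all signs at full strength. A weak response would suffice if neighboring predictions were very close together. A telescoping sum shows that they cannot be close everywhere.

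\medskip\noindent
\textbf{Proof Sketch of Theorem~\ref{thm:free}.} The groups are placed in $t$ slots by a random permutation, encoded so that locating one group costs $\Omega(r)$ splits. The position of an anchor depends on the group in its own slot, which a small tree rarely finds. In a second instance, the probes have exactly the same data but surround labels of constant position. This forces their predictions apart, and the anchors cannot cross the resulting gap.

\medskip\noindent
\textbf{Proof Sketch of Theorem~\ref{thm:upper}.} The normalized position of $j$ is $F_{\x}(m_j(\x))$, where $F_{\x}$ is the distribution function of the $k$ scores. Replacing $F_{\x}$ by $\E[F_{\x}\mid\x_U]$ preserves the order. Tree $j$ also conditions on $\x_{S_j}$, so the ranking error is governed by the effect of this one extra support. After $t$ random supports, the remaining variance of $F_{\x}$ is $O(1/t)$. The next $t$ supports share this variance, so a typical one has effect about $1/t$.

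\begin{thebibliography}{99}\small
\bibitem[Barak et~al.(2011)]{BRS} B.~Barak, P.~Raghavendra and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem[Blumer et~al.(1987)]{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Occam's razor. \emph{Information Processing Letters}, 24, 1987.
\bibitem[Cheng et~al.(2009)]{CHH09} W.~Cheng, J.~H\"uhn and E.~H\"ullermeier. Decision tree and instance-based learning for label ranking. \emph{ICML}, 2009.
\bibitem[Cheng et~al.(2013)]{CHH13} W.~Cheng, S.~Henzgen and E.~H\"ullermeier. Labelwise versus pairwise decomposition in label ranking. \emph{LWA}, 2013.
\bibitem[Diaconis and Graham(1977)]{DG} P.~Diaconis and R.~Graham. Spearman's footrule as a measure of disarray. \emph{J. Royal Statistical Society B}, 39, 1977.
\bibitem[Fotakis et~al.(2022)]{FKP} D.~Fotakis, A.~Kalavasis and E.~Psaroudaki. Label ranking through nonparametric regression. \emph{ICML}, 2022. arXiv:2111.02749.
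\bibitem[H\"ullermeier et~al.(2008)]{HFCB} E.~H\"ullermeier, J.~F\"urnkranz, W.~Cheng and K.~Brinker. Label ranking by learning pairwise preferences. \emph{Artificial Intelligence}, 172, 2008.
\bibitem[Montanari(2008)]{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.
\bibitem[O'Donnell and Servedio(2007)]{OS} R.~O'Donnell and R.~Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM J. Computing}, 37, 2007.
\bibitem[Ore\v{s}ki(2026)]{Ore} G.~Ore\v{s}ki. Training-free label ranking with tabular foundation models. arXiv:2612.27505, 2026.
\bibitem[Ozarow and Wyner(1984)]{OW} L.~Ozarow and A.~Wyner. Wire-tap channel II. \emph{AT\&T Bell Laboratories Technical Journal}, 63, 1984.
\bibitem[Raghavendra and Tan(2012)]{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
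\bibitem[Syrgkanis and Zampetakis(2020)]{SZ} V.~Syrgkanis and M.~Zampetakis. Estimation and inference with trees and forests in high dimensions. \emph{COLT}, 2020.
\bibitem[Tan et~al.(2022)]{TAY} Y.~S. Tan, A.~Agarwal and B.~Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. \emph{AISTATS}, 2022. arXiv:2110.09626.
\bibitem[Tan et~al.(2024)]{TKB} Y.~S. Tan, J.~Klusowski and K.~Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.
\bibitem[Thies et~al.(2026)]{TAB} S.~Thies, J.~Alfaro and V.~Bengs. MORE-PLR: multi-output regression employed for partial label ranking. \emph{Machine Learning}, 2026. arXiv:2609.29386.
\bibitem[Zhou and Qiu(2018)]{ZQ} Y.~Zhou and G.~Qiu. Random forest for label ranking. \emph{Expert Systems with Applications}, 112, 2018.
\end{thebibliography}

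\appendix

\section{Lower Bounds: Constructions and Proofs}

We describe each instance by $K\le k$ \emph{units}. Each unit stands for $q=\lfloor k/K\rfloor$ labels, its \emph{clones}, whose scores differ from that of the unit by small distinct constants. The remaining labels get constant scores above all others. Thus $k\le2qK$, and clone $i$ of the unit in position $v$ has position $q(v-1)+i$. We freely apply a common increasing affine map to all responses and predictions.

\subsection{The Ladder Instance}

Let $\x$ be uniform and fix $t$ disjoint blocks of features. Let $z_g$ be the product of the features in block $g$, or its negative. The $z_g$ are independent fair signs. Put $Z=\sum_gz_g$. Each group $g\in[t]$ has the following units:
\begin{itemize}
\item \emph{probes} $P(u,g)$ with score $u+z_g+\frac g{4t}$, for $u\in\{-1,\dots,t+2\}$;
\item \emph{anchors} $A(u,g)$ with score $u+\frac12+\frac g{4t}$, for $u\in\{-1,\dots,t+2\}$;
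\item $4t-2$ \emph{ballast} units with score $10tz_g$, up to small distinct offsets.
\end{itemize}
In total there are $K=6t(t+1)$ units. \emph{Level} $v$ is the score interval $(v,v+1)$.

\begin{claim}\label{cl:pos}
After a common affine rescaling, the position $y_j$ of clone $i$ of a unit is
\begin{align*}
y_j&=\theta_j-(Z-z_g), & \theta_j&=u+\tfrac{g-1+i/q}{2t}, &&\text{for }P(u,g),\ 1\le u\le t,\\
y_j&=\theta_j-Z, & \theta_j&=u+\tfrac12+\tfrac{g-1+i/q}{2t}, &&\text{for }A(u,g),\ 0\le u\le t.
\end{align*}
\end{claim}
\begin{proof}
Let $0\le v\le t+1$. Level $v$ contains the probes $P(v-z_g,g)$ in order of $g$, followed by the anchors $A(v,g)$ in order of $g$. Below this level, group $g$ has $v+1$ anchors, $v+1-z_g$ probes and $(2t-1)(1-z_g)$ ballast units. The sum over $g$ is $2t(v-Z)+2t^2+t$. Take $v=u+z_g$ for a probe and $v=u$ for an anchor, and set $y_j=(h(\x;j)/q-2t^2-t)/(2t)$.
\end{proof}

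Fix any predictors $f_j$. For the labels in Claim~\ref{cl:pos}, write $f_j=\theta_j+\varphi_j$. Let $\psi_v$ be the average of $\varphi_j$ over the $tq$ anchor labels of level $v$.

We test the predictors as follows. Independently of $\x$, draw $(u,g)$ uniformly from $[t]^2$. Then independently draw a uniform clone $p$ of $P(u,g)$, a uniform anchor label $a^+$ of level $u$, and a uniform anchor label $a^-$ of level $u-1$. Let $a=a^+$ if $z_g=1$ and $a=a^-$ otherwise. Set
\[
W=z_g\,\big(f_p(\x)-f_a(\x)\big).
\]

\begin{claim}\label{cl:test}
We have $\err(\wh h)\ge\Pr[W<0]/(576\,t)$ and $W\ge-1-|\varphi_p|-|\varphi_a|$. Moreover,
\begin{equation}\label{eq:W}
\E[W]=-\frac12+\E[z_g\varphi_p]-\frac{\E[\psi_t-\psi_0]}{2t}-\frac{\E[Z(\psi_u+\psi_{u-1})]}{2t}.
\end{equation}
\end{claim}
\begin{proof}
If $z_g=1$, then $p$ lies in level $u+1$, above $a^+$. If $z_g=-1$, it lies in the first half of level $u-1$, below $a^-$. So $W<0$ implies that $\{p,a\}$ is inverted. Given $\x$, this pair is uniform over $t^3q^2$ distinct pairs. Since $k\le24qt^2$, the first inequality follows.

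The quantity $z_g(\theta_p-\theta_a)$ lies in $(-1,0)$, which gives the second inequality. Its mean is $-1/2$. Finally,
\[
z_g\varphi_a=\tfrac12(\varphi_{a^+}-\varphi_{a^-})+\tfrac12z_g(\varphi_{a^+}+\varphi_{a^-}).
\]
On averaging over $a^\pm$, $u$ and $g$, the first term telescopes and $z_g$ becomes $Z/t$ in the second. This gives \eqref{eq:W}.
\end{proof}

The next fact is the argument of \citet{OS}, applied to blocks.

\begin{fact}\label{fact:tree}
For a decision tree, let $B(\x)$ be the set of blocks read completely on the path of $\x$, and let $Z_B=\sum_{g\in B}z_g$. Given the leaf, the signs $z_g$ are independent, and those with $g\notin B$ are fair. Hence $\E[Z\mid\mathrm{leaf}]=Z_B$. Also $\E[Z_B]=0$ and $\E[Z_B^2]=\E|B|$.
\end{fact}
\begin{proof}
Given the leaf, the unread features are independent and uniform. Along the path, the sum of the signs of the completed blocks is a martingale. It moves by $\pm1$ when a block is completed and otherwise stays fixed.
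\end{proof}

\subsection{Uniform Features and One Feature per Score}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $t=\lceil256\lambda^2\rceil$ and $R=2\sqrt{t\lambda}$. Use the ladder instance with $z_g=b_gx_g$, where $\bm b\in\{-1,1\}^t$ is uniformly random. The supports do not depend on $\bm b$. All expectations now include $\bm b$, the sample and the seed.

Truncate the leaf values of $f_j$ to $[\theta_j-R,\theta_j+R]$, for the labels of Claim~\ref{cl:pos}. By Hoeffding's inequality, with probability at least $1-2/n$ every training point has $|Z|\le R-1$. In that case the responses of label $j$ lie in this interval, and truncation changes nothing. We bound the terms of \eqref{eq:W} for the truncated forests.

First, let $p$ be a tested probe of group $g$. By Claim~\ref{cl:pos}, $T_p$ is a function of the training features and of $(b_{g'})_{g'\ne g}$. So $b_g$ is independent of $(\varphi_p,\x)$, and $\E[z_g\varphi_p]=0$. Second, $|\psi_t-\psi_0|\le2R$.

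Third, let $\varphi$ be a tree with at most $n$ leaves and $|\varphi|\le R$. Its expected depth equals the entropy of its leaf, which is at most $\lambda$. By Fact~\ref{fact:tree},
\[
\big|\E_{\x}[Z\varphi]\big|=\big|\E_{\x}[Z_B\varphi]\big|\le R\sqrt{\E|B|}\le R\sqrt\lambda .
\]
Each $\psi_v$ is a convex combination of such trees, so it obeys the same bound. Therefore
\[
\E[W]\le-\frac12+\frac{R(1+\sqrt\lambda)}t\le-\frac12+\frac{4\lambda}{\sqrt t}\le-\frac14 .
\]
Since $W\ge-(2R+1)$, we get $\Pr[W<0]\ge1/(8R+4)$. Undoing the truncation loses at most $2/n$. By Claim~\ref{cl:test}, the expected error is $\Omega(1/(tR))=\Omega(\lambda^{-7/2})$ on average over $\bm b$, and hence for some $\bm b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $d=k$ and choose the small offsets so that all gaps between scores are at least $1/\mathrm{poly}(k)$. Add $x_1/\mathrm{poly}(k)$ to each constant score, and rescale all scores into $[1/4,1/2]$. The rankings are unchanged. Each score is now affine in exactly one feature, with absolute slope at least $1/\mathrm{poly}(k)$.

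In any subcube, splitting on a feature reduces the variance of a score by its squared slope if the feature is relevant and not yet fixed, and by zero otherwise. So the submodularity and diminishing returns conditions of FKP hold with constant $1$. Their strong sparsity condition holds with gap $1/\mathrm{poly}(k)$, and their marginal density condition holds with constant $1$.

Their Theorems 4--6, with $\eps=1$ and $\delta=1/k$, would thus give expected Spearman error at most $2k^2$ from $n=\mathrm{poly}(k)$ examples. But Theorem~\ref{thm:one}, \eqref{eq:spearman} and Jensen's inequality give $\Omega(k^3/\log^7k)$.

Their Theorem 1 is case 1(a) of their Theorem 4 at constant confidence. Here it uses Level Splits trees of depth at most $\frac13\log n+O(1)$. Theorem~\ref{thm:oracle}(ii), proved next on the ladder instance, shows that its Spearman error is $\Omega(k^3/\log^2k)$ with probability at least $1-1/n$.
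\end{proof}

\subsection{Splits Chosen with Knowledge of the Target}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Use the ladder instance with blocks of size $r$, where $z_g$ is the product of block $g$. Here $t\ge16$ and $d=rt\le17\lambda$.

Fix a subcube of codimension at most $\lambda-3\log\lambda$. It contains at least $\lambda^3/2$ training points, except with probability $e^{-\lambda^3/8}$. Condition on which points it contains. By Hoeffding's inequality, the empirical mean of $Z$ in the subcube is within $1/32$ of its population mean there, except with probability $2e^{-\lambda^3/(4096t)}=e^{-\Omega(\lambda^2)}$. The same holds for each $Z-z_g$. There are at most $(t+1)3^d=e^{O(\lambda)}$ such events, so all hold with probability at least $1-1/n$. Fix such a sample and any forests.

Let $\bar f_j$ be $f_j$ with each leaf value replaced by the population mean of $y_j$ in that leaf. Define $\bar\varphi_j$, $\bar\psi_v$ and $\bar W$ from these functions. Then $|W-\bar W|\le1/16$. By Claim~\ref{cl:pos} and Fact~\ref{fact:tree}, a tree contributes $-Z_B$ to $\bar\varphi_j$ if $j$ is an anchor, and $-Z_{B\setminus\{g\}}$ if $j$ is a probe of group $g$.

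\paragraph{Part (i).} For a tree of a probe, conditional independence given the leaf yields
\[
\E[z_gZ_{B\setminus\{g\}}]=\E\big[\E[z_g\mid\mathrm{leaf}]\,\E[Z-z_g\mid\mathrm{leaf}]\big]=\E[z_g(Z-z_g)]=0 .
\]
For a tree of an anchor, $\E[Z_B]=0$ and $\E[ZZ_B]=\E|B|\le\lambda/r\le t/16$. So \eqref{eq:W} gives $\E[\bar W]\le-7/16$, and $\E[W]\le-3/8$.

Each $\bar\varphi_j$ is an average of conditional expectations of a sum of at most $t$ fair signs. Jensen's inequality gives $\E[e^{w\bar\varphi_j}]\le e^{w^2t/2}$ for all real $w$. Hence $V=|\bar\varphi_p|+|\bar\varphi_{a^+}|+|\bar\varphi_{a^-}|$ satisfies $\Pr[V>3v]\le6e^{-v^2/(2t)}$. For $v_0=2\sqrt{t\ln t}$, integrating gives $\E[(V-3v_0)_+]\le18/(tv_0)\le1/8$. Since $W\ge-2-V$,
\[
\tfrac38\le\E\big[(2+V)\bm1\{W<0\}\big]\le(2+3v_0)\Pr[W<0]+\tfrac18 .
\]
So $\Pr[W<0]=\Omega(1/\sqrt{t\log t})$, and Claim~\ref{cl:test} gives (i).

\paragraph{Part (ii).} In a Level Splits tree, $B$ does not depend on $\x$. So for an anchor $j$ we have $\bar\varphi_j=-\sum_g\alpha_{j,g}z_g$, with constants $\alpha_{j,g}\ge0$ and $\sum_g\alpha_{j,g}\le t/16$. For a probe of group $g$, $\bar\varphi_p$ is a linear form in the other signs. Given the tested labels and $z_g=1$,
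\[
\bar W=\theta_p-\theta_{a^+}+\alpha_{a^+,g}+L,
\]
where $L$ is a linear form in $(z_{g'})_{g'\ne g}$ and is therefore symmetric. Consider the events
\[
z_g=1,\qquad\theta_{a^+}\ge u+\tfrac34,\qquad\alpha_{a^+,g}\le\tfrac18,\qquad L\le0 .
\]
Each has probability at least $1/2$ given the earlier ones. For the third we use Markov's inequality and the independence of $g$ and $a^+$. As $\theta_p\le u+\frac12$, the four events imply $W\le-\frac14+\frac18+\frac1{16}<0$. So $\Pr[W<0]\ge1/16$, and Claim~\ref{cl:test} gives (ii).
\end{proof}

\subsection{Arbitrary Feature Distributions}

We now prove Theorem~\ref{thm:free}. Its upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, set
\[
Q=\Big\lfloor\frac1{120000\,\eps}\Big\rfloor,\qquad t=24Q,\qquad w=\lfloor r/4\rfloor,\qquad\ell=\lceil\log t\rceil+1\le r/8 .
\]
It suffices to treat $n\le2^{wQ}/24$.

\paragraph{The features.} Identify signs with bits. There is a matrix $H\in\mathbb F_2^{\ell\times r}$ in which every nontrivial combination of rows has more than $r/4$ ones. Indeed, a random matrix fails with probability at most $2^\ell e^{-r/8}<1$. Such an $H$ is onto. Also, any $w$ coordinates of a uniform solution of $H\bm v=\bm s$ are uniform, whatever $\bm s$ is, because no nonzero vector in the row space is supported on them.

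Draw a uniform permutation $\pi$ of $[t]$ and independent fair signs $z_1,\dots,z_t$. Write the \emph{secret} $(\pi(g),z_g)$ as a vector $\bm s_g\in\mathbb F_2^\ell$. The feature vector has $t$ blocks of $r$ bits. Given the secrets, the blocks are independent, and block $g$ is a uniform solution of $H\bm v=\bm s_g$. Both instances use this distribution.

\begin{claim}\label{cl:hide}
Let $u\in[t]$, and let $\varphi$ be a tree with at most $n$ leaves and $|\varphi|\le3$. Then $\E[z_{\pi^{-1}(u)}\varphi(\x)]\le1/4$.
\end{claim}
\begin{proof}
Run the tree on $\x$. Just before it reads a $(w+1)$-st bit of a block, \emph{open} that block by announcing its secret. Consider any partial transcript of bits and announcements. Given secrets consistent with the announcements, its probability is a product over blocks. The factor of an unopened block does not depend on its secret. So, given the transcript, the unannounced secrets are uniform among those consistent with the announced ones.

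It follows that, for each $i$, block $\pi^{-1}(u)$ is the $i$-th opened block with probability at most $1/t$. A leaf whose path opens at least $Q$ blocks has probability at most $2^{-wQ}$. Hence block $\pi^{-1}(u)$ is opened with probability at most $Q/t+n2^{-wQ}\le1/12$. Given a complete transcript in which it is not opened, its sign is fair and $\varphi(\x)$ is fixed.
\end{proof}

\paragraph{The scores.} There are $K=6t$ units $(g,i)$, with $g\in[t]$ and $i\in[6]$. In both instances, block $g$ is the declared support of the clones of $(g,i)$. The scores are as follows, extended without ties to inputs of probability zero.
\[
\begin{array}{c|cc}
\text{unit}&\m^0&\m^1\\\hline
(g,1)&6(g-1)+1&100g\\
(g,i),\ i\in\{2,5\}&6(\pi(g)-1)+i&100\pi(g)-10z_g+i\\
(g,i),\ i\in\{3,4\}&6(g-1)+i&100\pi(g)-10z_g+i\\
(g,6)&6(g-1)+6&100\pi(g)-20z_g
\end{array}
\]
Under $\m^0$, the position of each unit equals its score. Now fix $u\in[t]$ and let $g=\pi^{-1}(u)$. Under $\m^1$, the positions $6u-5,\dots,6u$ hold, in order,
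\begin{align*}
&(u,1),(g,2),(g,3),(g,4),(g,5),(g,6)&&\text{if }z_g=-1,\\
&(g,6),(g,2),(g,3),(g,4),(g,5),(u,1)&&\text{if }z_g=1.
\end{align*}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Run the learner on both instances with the same training features and seed, and fix these. The units $(\cdot,2)$ and $(\cdot,5)$ have the same positions in the two instances. So their clones receive the same forests in both runs.

Fix $u\in[t]$, and rescale all responses and predictions by $y\mapsto y/q-6(u-1)$. Draw $\x$ and let $g=\pi^{-1}(u)$. Draw independent uniform clones $a$, $p$, $p'$ of $(u,1)$, $(g,2)$, $(g,5)$. Draw a uniform $i\in[q]$, and let $j$, $j'$ be the $i$-th clones of $(u,3)$, $(u,4)$.

Under $\m^0$, the responses of $j$ and $j'$ are the constants $\gamma=2+i/q$ and $\gamma+1$, so these are also their predictions. Let $f_a$ be the forest of $a$ under $\m^1$. Its leaf values lie in $[0,6]$.

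Let $\delta_u$ be the probability that $\{p,j\}$ or $\{p',j'\}$ is inverted under $\m^0$, or that $\{a,p\}$ or $\{a,p'\}$ is inverted under $\m^1$. If none of these pairs is inverted, then
\[
f_a\ge f_{p'}\ge\gamma+1\quad\text{when }z_g=1,\qquad\qquad f_a\le f_p\le\gamma\quad\text{when }z_g=-1 .
\]
In that case $X=z_g(f_a-\gamma-\frac12)$ is at least $\frac12$. In all cases $X\ge-\frac72$. The sign $z_g$ is fair and independent of $\gamma$, so Claim~\ref{cl:hide} gives
\[
\tfrac12-4\delta_u\le\E[X]=\E[z_g(f_a-3)]\le\tfrac14 .
\]
Hence $\delta_u\ge1/16$.

Given $\x$, each of the four pairs is uniform over a set of $q^2$ pairs. These sets are disjoint, also across different $u$. So the expected numbers of inversions in the two instances sum to at least $tq^2/16$. Since $k\le12tq$, one instance has expected error at least $1/(4608\,t)>\eps$.
\end{proof}

\section{Upper Bound: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

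Let $\eta>0$ be smaller than every gap $|m_i(\x)-m_j(\x)|$, $i\ne j$. Let $F_{\x}$ be the distribution function of $m_J(\x)-\eta V$, where $J\in[k]$ and $V\in[0,1]$ are independent and uniform. We write $F(I)$ for the mass that a distribution function $F$ gives to an interval $I$. The function $F_{\x}$ is continuous, and
\[
y_j:=h(\x;j)/k=F_{\x}(m_j(\x)).
\]
An interval $I$ contains at most $kF_{\x}(I)+1$ of the scores. We use the $y_j$ as responses. For a set $A$ of features, let $G_A(s)=\E[F_{\x}(s)\mid\x_A]$, which is again a continuous distribution function. Put
\[
\Delta_j=\sup_s|G_{U\cup S_j}(s)-G_U(s)|,\qquad\Delta(U)=\frac1k\sum_j\E_{\x}[\Delta_j].
\]

\begin{claim}\label{cl:common}
Fix $U$ with $|U\cup S_j|\le D$ for all $j$. The trees of Algorithm~\ref{alg} satisfy $\E[\err(\wh h)]\le6\Delta(U)+4\sqrt{2^D/n}$.
\end{claim}
\begin{proof}
Let $v_j=G_U(m_j(\x))$ and $e_j=|f_j(\x)-v_j|$. The numbers $v_j$ are weakly ordered as the scores are. So an inverted pair $\{i,j\}$ has $|v_i-v_j|\le e_i+e_j$. Charge the pair to a member $j$ with $e_j\ge e_i$. Then both scores lie in the interval
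\[
I_j=\{s:|G_U(s)-v_j|\le2e_j\}.
\]
Thus at most $kF_{\x}(I_j)$ pairs are charged to $j$. The interval $I_j$ is determined by the sample and $\x_{U\cup S_j}$. Given these, the expectation of $F_{\x}(I_j)$ is
\[
G_{U\cup S_j}(I_j)\le G_U(I_j)+2\Delta_j\le4e_j+2\Delta_j,
\]
where the last step uses the continuity of $G_U$.

Let $\mu_j=\E[y_j\mid\x_{U\cup S_j}]=G_{U\cup S_j}(m_j(\x))$. Then $e_j\le|f_j-\mu_j|+\Delta_j$, and so
\begin{equation}\label{eq:common}
\E[\err(\wh h)]\le6\Delta(U)+\frac4k\sum_j\E|f_j-\mu_j| .
\end{equation}
In a leaf with $\nu\ge0$ training points, $f_j-\mu_j$ has mean square at most $1/(\nu+1)$. If the leaf has probability $p>0$, then $\E[1/(\nu+1)]\le1/(np)$. Summing over the leaves gives $\E[(f_j-\mu_j)^2]\le2^D/n$.
\end{proof}

\begin{claim}\label{cl:pin}
Let $t=2^M$ with $M\ge1$. The random set $U$ of Algorithm~\ref{alg} satisfies $\E[\Delta(U)]\le(2M+1)/t$.
\end{claim}
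\begin{proof}
Let $(J_i,V_i)_{i\ge1}$ be independent copies of $(J,V)$, independent of $\x$. Let $U_\tau=\bigcup_{i\le\tau}S_{J_i}$, and let $\calF_\tau$ be generated by $(J_i,V_i)_{i\le\tau}$ and $\x_{U_\tau}$. Then $G_\tau:=G_{U_\tau}=\E[F_{\x}\mid\calF_\tau]$ is a martingale. Since $J_{\tau+1}$ is a fresh uniform label,
\begin{equation}\label{eq:incr}
\E[\Delta(U)]=\frac1t\sum_{\tau=t-1}^{2t-2}\E\|G_{\tau+1}-G_\tau\|_\infty .
\end{equation}

The $t-1$ points $m_{J_i}(\x)-\eta V_i$, $i<t$, cut the line into $t$ cells, which are $\calF_{t-1}$-measurable. Given $\x$, these points are independent draws from $F_{\x}$. So the $F_{\x}$-masses of the cells are distributed as the spacings of $t-1$ uniform points in $[0,1]$. We use two standard facts about spacings. The largest has mean $\frac1t\sum_{i\le t}\frac1i\le(M+1)/t$. A sum of $pt$ consecutive spacings has mean $p$ and variance $p(1-p)/(t+1)\le p/t$.

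For $l\in[M]$, merge consecutive cells into $2^l$ intervals of $t2^{-l}$ cells each, and call this family $\mathcal I_l$. For $I\in\mathcal I_l$, the sequence $(G_\tau(I))_{\tau\ge t-1}$ consists of conditional expectations of $F_{\x}(I)$. Its increments are orthogonal, so
\[
\sum_{\tau=t-1}^{2t-2}\E\big[(G_{\tau+1}(I)-G_\tau(I))^2\big]\le\E\big[(F_{\x}(I)-2^{-l})^2\big]\le2^{-l}/t .
\]
Let $\Gamma_\tau$ be the maximum of $|G_{\tau+1}-G_\tau|$ over the cut points. The half-line to the left of a cut point is a disjoint union of at most one interval from each $\mathcal I_l$. By Cauchy--Schwarz,
\[
\sum_{\tau=t-1}^{2t-2}\E[\Gamma_\tau^2]\le M\sum_{l=1}^M\sum_{I\in\mathcal I_l}\frac{2^{-l}}t=\frac{M^2}t .
\]
So the average of $\E[\Gamma_\tau]$ over the $t$ values of $\tau$ is at most $M/t$.

Both $G_\tau$ and $G_{\tau+1}$ are nondecreasing. Therefore $\|G_{\tau+1}-G_\tau\|_\infty\le\Gamma_\tau+\max_IG_\tau(I)$, where $I$ ranges over the cells. By Jensen's inequality, $\E[\max_IG_\tau(I)]\le\E[\max_IF_{\x}(I)]\le(M+1)/t$. Substituting into \eqref{eq:incr} proves the claim.
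\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $t\ge2$ and $\lambda/(8r)<t\le\lambda/(4r)$. In the product variant, counting incidences gives $|U|\le rt$. So in both variants the depth is at most $2rt\le\lambda/2$. The last term of Claim~\ref{cl:common} is then at most $4n^{-1/4}=O(1/\lambda)$. The first bound follows from Claim~\ref{cl:pin}.

For the product variant, fix $j$. At most $rk/t$ labels have a support that meets $S_j\setminus U$. For every other label $i$, independence implies that $m_i(\x)$ has the same conditional law given $\x_U$ as given $\x_{U\cup S_j}$. So $\Delta_j\le r/t\le8r^2/\lambda$, and Claim~\ref{cl:common} gives the second bound.
\end{proof}

\paragraph{Unknown supports.} To verify the last assertion of Remark~\ref{rem:occam}, apply \eqref{eq:common} with $\m'$ as the target. That inequality uses only that $f_j$ is a function of the features in $U$ and in the support of $m'_j$. The normalized positions under $\m$ and $\m'$ differ by at most $\beta$ in expected absolute value, and hence so do their conditional means. This adds $4\beta$ to the bound. The triangle inequality for $d_{KT}$ adds at most another $\beta$.

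\end{document}
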